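\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\alph*)}

\newcommand{\XX}{\mathsf X}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\rR}{\mathcal R}
\newcommand{\fF}{\mathcal F}
\newcommand{\diff}{\mathrm d}
\newcommand{\cl}{\underline c}
\newcommand{\cu}{\bar c}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title[Simulating Recursive Preferences]{Simulating Recursive Preferences:\\ Ambiguity and the Cost of Computing Lifetime Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
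We determine how many calls to a simulator are needed, in the worst case over state spaces, to compute the lifetime value of a policy under Epstein--Zin and Ju--Miao preferences. Consumption lies in a fixed compact subinterval of $(0,\infty)$ and the curvature parameters are fixed. Let $H=1/(1-\beta)\geq 2$ be the effective horizon and let $\epsilon$ be a small relative error. For every Epstein--Zin parameterization the cost is of order $H/\epsilon^2$, as for additive utility. For every departure from ambiguity neutrality it is $H^{\Theta(\log\log(1/\epsilon))}\epsilon^{-\Theta(1)}$. Thus the cost is polynomial in $H$ and $1/\epsilon$ if and only if the agent is ambiguity neutral. We also show that Epstein--Zin dynamic programs with risk aversion $\gamma>1$ and inverse elasticity $\rho$ satisfying $|1-\rho|\leq\gamma-1$ are exactly equivalent to expected utility problems for a branching process. This yields a simple unbiased estimator with explicit constants.
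\end{abstract}

\maketitle

\section{Introduction}

Recursive preferences separate attitudes to time, risk and ambiguity, and are now standard in macroeconomics and finance \cite{EZ, KMM, JM}. Two basic questions about them have good answers. Lifetime utility is well defined under mild conditions \cite{MM}, and it can be maximized by dynamic programming. In particular, Ren and Stachurski \cite{RS} showed that a change of variable turns the leading specifications into monotone convex or concave programs, for which Bellman's principle holds and value function iteration converges. This optimality theory has since been extended considerably \cite{SS, PSY}.

A third question is how to compute lifetime value when the state space is too large for a grid. With additive utility one simulates paths and averages their discounted rewards, and the number of draws does not depend on the dimension of the state. Recursive utility instead applies a nonlinear function to a conditional expectation in every period. Inserting sample averages creates bias, and nesting them has a cost exponential in the horizon. Peng and Guo \cite{PG} count this bias, and the lack of a pathwise formula, among the main obstacles to solving large models. Local approximations avoid these obstacles but can be seriously inaccurate \cite{PSW}.

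We determine the cost of simulation for the model of Ju and Miao \cite{JM}, with consumption bounded above and away from zero. The model has inverse elasticity of substitution $\rho$, risk aversion $\gamma$ and ambiguity parameter $\eta$. It reduces to Epstein--Zin utility when $\eta=\gamma$. Let $N(H,\epsilon)$ be the worst case number of simulator calls needed to evaluate a policy with relative error $\epsilon$ at effective horizon $H=1/(1-\beta)$. We prove that, for $H\geq2$ and small $\epsilon$,
\begin{align*}
 N(H,\epsilon)&\asymp H/\epsilon^{2} &&\text{if }\eta=\gamma,\\
 \log N(H,\epsilon)&\asymp \log H\cdot\log\log(1/\epsilon)+\log(1/\epsilon) &&\text{if }\eta\neq\gamma.
\end{align*}
The implied constants depend only on $(\rho,\gamma,\eta)$ and the consumption bounds. Separating risk aversion from intertemporal substitution therefore costs a constant factor, while separating ambiguity from risk rules out every polynomial bound. The obstruction is present for every twice continuously differentiable ambiguity attitude that is not neutral, and in problems with a single binary choice.

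The upper bounds rest on the concavity identified in \cite{RS}. There it is combined with the theorem of Du \cite{Du} to make value function iteration converge. Here it makes each Newton step square the relative error, uniformly in the horizon, so that $O(\log\log(1/\epsilon))$ nested layers of simulation suffice. The lower bound shows that no method can do essentially better. It takes many draws to learn whether a sequence of small shocks is ambiguous or merely risky, and this problem can be nested inside itself at the price of squaring the stakes.

For the usual Epstein--Zin calibrations, the transformed aggregator of \cite{RS} has a stronger property than concavity: its derivatives of all orders alternate in sign. We use this to convert the recursive problem, including the choice of actions, into an ordinary expected utility problem on a larger state space. The margin in the strict lower solution of \cite{RS} becomes the rate at which that problem terminates.

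Our model of computation is that of Kearns, Mansour and Ng \cite{KMN}. They show that unrestricted optimization has a cost exponential in the horizon even with additive utility, which is why we study the evaluation and comparison of policies. The closest upper bounds come from multilevel methods. Beck, Jentzen and Kruse \cite{BJK} obtain polynomial bounds for nested expectations of the kind produced by discretizing backward equations. For discounted Bellman equations, \cite{BJKK} obtains a power of $1/\epsilon$ that can become arbitrarily large as $\beta\to1$. Syed and Wang \cite{SW} attain the rate $\epsilon^{-2}$ at a fixed depth of nesting, and \cite{Grill, MRZ} treat entropy-regularized control at a fixed discount factor. Bounds for recursive risk-sensitive control, such as \cite{BMT}, grow with the number of states. We know of no earlier sharp bound for Epstein--Zin utility, and no earlier lower bound specific to smooth ambiguity.

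Several of our tools have precedents. Branching representations of nonlinear equations go back at least to McKean \cite{McK} and are used for simulation in \cite{HL}. One generation of our branching process is essentially the Bernoulli factory of Mendo \cite{Men}, and the controlled process is a recursive Markov decision process of the kind studied in \cite{EY}. The link between policy iteration and Newton's method is classical \cite{PB}. Our lower bound composes couplings in the manner of the conflict complexity argument of \cite{GLSS}, and lemma~\ref{l:smooth} uses the Poisson product estimator (see \cite{BPRF}).

Section~\ref{s:gen} states the main results and section~\ref{s:app} applies them. Section~\ref{s:ext} extends the lower bound beyond power functions. The longer proofs are in the appendix.

\section{General Results}\label{s:gen}

Fix $\rho,\gamma,\eta>0$ and $0<\cl<\cu<\infty$. The letter $C$ denotes a positive constant that depends only on these five numbers and may change from line to line. The same applies to constants in $O(\cdot)$. The discount factor $\beta$ lies in $[1/2,1)$ and $H:=1/(1-\beta)$. All spaces are standard Borel and all functions are measurable. For a probability measure $\nu$ and a positive function $f$, let
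\[
 M_p(f;\nu):=\Big(\int f^p\,\diff\nu\Big)^{1/p}.
\]
Here and below, a power mean of order zero is the geometric mean.

An \emph{environment} is what remains of a decision problem once a stationary policy has been fixed. It consists of a state space $\XX$, an initial state $x_0$, a set of models $\Theta$, beliefs $\mu(x,\diff\theta)$, transition laws $\pi(x,\theta,\diff x')$ and a consumption function $c\colon\XX\to[\cl,\cu]$. Posterior beliefs can be part of the state. Lifetime value solves
\begin{equation}\label{eq:v}
 v(x)=W(c(x),\rR v(x)),\qquad
 W(c,y):=\big[(1-\beta)c^{1-\rho}+\beta y^{1-\rho}\big]^{1/(1-\rho)},
\end{equation}
where
\begin{equation}\label{eq:R}
 \rR v(x):=M_{1-\eta}\Big(\theta\mapsto M_{1-\gamma}\big(v;\pi(x,\theta,\cdot)\big);\ \mu(x,\cdot)\Big).
\end{equation}
On the logarithmic scale, $\rR$ is nonexpansive in the supremum norm and $W(c,\cdot)$ has slope at most $1-1/(CH)$ over $[\cl,\cu]$. Hence \eqref{eq:v} has exactly one solution with values in $[\cl,\cu]$.

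\subsection{The Cost of Simulation}

A \emph{call} to the simulator takes one of two forms. On input $x$ it returns $c(x)$ and an independent draw from $\mu(x,\cdot)$. On input $(x,\theta)$ it returns an independent draw from $\pi(x,\theta,\cdot)$. An algorithm knows the preferences, the consumption bounds and $(\XX,\Theta,x_0)$. It may randomize and choose its inputs adaptively. Only calls are counted.

Let $N(H,\epsilon)$ be the least integer with the following property: for every $(\XX,\Theta,x_0)$, some algorithm making at most that many calls returns a number $V$ such that
\[
 \mathbb P\{|\log V-\log v(x_0)|\leq\epsilon\}\geq 2/3
\]
in every environment on $(\XX,\Theta,x_0)$.

\begin{theorem}\label{t:main}
There are positive constants $C$ and $\epsilon_0$, depending only on $(\rho,\gamma,\eta,\cl,\cu)$, such that the following statements hold for all $H\geq2$ and $0<\epsilon\leq\epsilon_0$.
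\begin{enumerate}
\item If $\eta=\gamma$, then
\[
 \frac{H}{C\epsilon^2}\leq N(H,\epsilon)\leq\frac{CH}{\epsilon^2}.
\]
\item If $\eta\neq\gamma$, then
\[
 \left(\frac{H^{\log\log(1/\epsilon)}}{\epsilon}\right)^{1/C}
 \leq N(H,\epsilon)\leq
 \left(\frac{H^{\log\log(1/\epsilon)}}{\epsilon}\right)^{C}.
\]
\end{enumerate}
In particular, $N(H,\epsilon)$ is bounded by a polynomial in $H$ and $1/\epsilon$ if and only if $\eta=\gamma$.
\end{theorem}

In case (b), the cost at any fixed accuracy is polynomial in $H$, but the degree must grow without bound as the accuracy improves. The algorithms behind the upper bounds call the simulator only at states they have already reached, and require no continuity in the state. The lower bounds hold for finite environments, even when every state can be used as an input.

\subsection{An Exact Representation}\label{ss:rep}

The constants in theorem~\ref{t:main} are not designed for practical use. We now give a direct construction for a class of the concave programs in \cite{RS}. Let $\Gamma(x)$ be the set of feasible actions at $x$, let $P(x,a,\diff x')$ be a transition kernel, and write $P_af(x):=\int f(x')P(x,a,\diff x')$. Consider the Bellman equation
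\begin{equation}\label{eq:bell}
 f(x)=\min_{a\in\Gamma(x)}\psi\big(x,a,P_af(x)\big).
\end{equation}
A smooth function $\psi\colon(0,\infty)\to[0,\infty)$ is a \emph{Bernstein function} if $(-1)^{k+1}\psi^{(k)}\geq0$ for all $k\geq1$. Such functions extend holomorphically to the right half plane and are closed under composition \cite[chapter 3]{SSV}.

\begin{assumption}[Bernstein Program]\label{a:b}
There are constants $0<w_1<w_2$ and $\kappa>0$ such that, for all feasible $(x,a)$,
\begin{enumerate}
\item $\psi(x,a,\cdot)$ is a Bernstein function, and
\item $\psi(x,a,w_1)\geq w_1+\kappa(w_2-w_1)$ and $\psi(x,a,w_2)\leq w_2$.
\end{enumerate}
\end{assumption}

Let $\Delta:=w_2-w_1$. Suppressing $(x,a)$, define
\[
 q_\dagger:=\frac{\psi(w_1)-w_1}{\Delta},\qquad
 q_0:=\frac{w_2-\psi(w_2)}{\Delta},\qquad
 q_k:=\frac{(-\Delta)^{k-1}\psi^{(k)}(w_2)}{k!}\quad(k\geq1).
\]
These numbers are nonnegative. Since $\Delta<w_2$, Taylor expansion at $w_2$ gives
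\begin{equation}\label{eq:pgf}
 \frac{w_2-\psi(w_2-\Delta s)}{\Delta}=\sum_{k\geq0}q_ks^k\qquad(0\leq s\leq1).
\end{equation}
Setting $s=1$ shows that $q_\dagger+\sum_kq_k=1$.

In the \emph{branching problem}, the controller starts at $x_0$ with an empty stack and minimizes expected terminal cost. Each round runs as follows.
\begin{enumerate}[label=(\roman*)]
\item At the current state $x$, she chooses $a\in\Gamma(x)$.
\item With probability $q_\dagger(x,a)$ the problem ends at cost $w_2$. With probability $q_k(x,a)$, she places $k$ copies of $(x,a)$ on the stack.
\item If the stack is empty, the problem ends at cost $w_1$. Otherwise she removes its top element $(x',a')$, and the next state is drawn from $P(x',a',\cdot)$.
\end{enumerate}

\begin{theorem}\label{t:rep}
If assumption~\ref{a:b} holds, then
\begin{enumerate}
\item Under any strategy, the branching problem lasts more than $n$ rounds with probability at most $(1-\kappa)^n$.
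\item For each stationary policy $\sigma$, the equation $f(x)=\psi(x,\sigma(x),P_{\sigma(x)}f(x))$ has exactly one solution $f_\sigma\colon\XX\to[w_1,w_2]$, and $f_\sigma(x_0)$ is the expected cost of $\sigma$ in the branching problem.
\item If $f\colon\XX\to[w_1,w_2]$ solves \eqref{eq:bell} and $\sigma$ attains the minimum at each state, then $f=f_\sigma$, and $\sigma$ is optimal in the branching problem among all history dependent strategies.
\end{enumerate}
\end{theorem}

A pair $(f,\sigma)$ as in (c) exists under the continuity and compactness conditions of \cite[theorem 2.5]{RS}.

\section{Applications}\label{s:app}

The first three applications use the following fact. If $A\geq0$, $B>0$ and $0<|\alpha|\leq1$, then
\begin{equation}\label{eq:cbf}
 t\mapsto(A+Bt^\alpha)^{1/\alpha}\quad\text{is a Bernstein function.}
\end{equation}
Indeed, for $t$ in the upper half plane, the argument of $A+Bt^\alpha$ lies between $0$ and $\alpha\arg t$. So the function is positive on $(0,\infty)$, holomorphic off $(-\infty,0]$, and maps the upper half plane into itself. Every function with these properties is a Bernstein function \cite[theorem 6.2]{SSV}. So is $t\mapsto t^\beta$, by differentiation.

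\subsection{Epstein--Zin Preferences}

Let $\eta=\gamma>1$ and let consumption $c(x,a)\in[\cl,\cu]$ depend on the action. As in \cite{RS}, the substitution $f=v^{1-\gamma}$ converts utility maximization into \eqref{eq:bell}. Here $\psi(x,a,t)$ is the power mean of $c(x,a)^{1-\gamma}$ and $t$, with weights $(1-\beta,\beta)$ and order $\alpha=(1-\rho)/(1-\gamma)$. Let $\Lambda:=(\cu/\cl)^{\gamma-1}$.

\begin{proposition}\label{p:ez}
If $\gamma>1$ and $|1-\rho|\leq\gamma-1$, then theorem~\ref{t:rep} applies. For each stationary policy, the terminal cost is an unbiased estimator of $v(x_0)^{1-\gamma}$. Its variance is at most $\Lambda$ times its squared mean, and it uses at most $4\Lambda H$ transitions on average.
\end{proposition}

\begin{proof}
Since $|\alpha|\leq1$, the aggregator is a Bernstein function. Take $w_1=\cu^{1-\gamma}/2$ and $w_2=\cl^{1-\gamma}$. Then $\psi(x,a,w_2)\leq w_2$. Comparison with the harmonic mean gives
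\[
 \psi(x,a,w_1)\geq\Big(\frac{1-\beta}{2w_1}+\frac{\beta}{w_1}\Big)^{-1}\geq w_1+\frac{w_1}{2H}.
\]
As $w_2=2\Lambda w_1$, we can take $\kappa=1/(4\Lambda H)$. A terminal cost with mean $f\geq 2w_1$ has variance at most $w_2f\leq\Lambda f^2$.
\end{proof}

The parameter restriction holds whenever $\gamma\geq2$ and the agent weakly prefers early resolution of uncertainty ($\rho\leq\gamma$).

\subsection{Risk Sensitive Preferences}

With bounded reward $r$ and risk sensitivity $\zeta>0$, the transformed aggregator is $\psi(x,a,t)=e^{-\zeta r(x,a)}t^\beta$. Constants satisfying assumption~\ref{a:b}(b) are given in \cite[section 3.3]{RS}, so theorem~\ref{t:rep} applies. The margin $\kappa$ can be exponentially small in $H$ in this case. If rewards are scaled by $1-\beta$, so that lifetime values stay bounded, the model is the case $\rho=1$ of proposition~\ref{p:ez}.

\subsection{Narrow Framing}

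In the setting of \cite[section 3.5]{RS}, where gambling utility $B$ is nonnegative, the transformed aggregator is the composition of
\[
 t\mapsto\big(t^{1/(1-\gamma)}+B\big)^{1-\gamma}
 \qquad\text{and}\qquad
 s\mapsto(r+\beta s^\alpha)^{1/\alpha}.
\]
Suppose that $\gamma\geq2$ and $1\neq\rho<\gamma$. Both maps are then Bernstein functions by \eqref{eq:cbf}. The proof of \cite[lemma 3.1]{RS} supplies constants $w_1$ and $w_2$, so theorem~\ref{t:rep} applies again.

\subsection{Choosing among Policies}

Suppose that $J\geq2$ candidate policies are given, for example as the output of different numerical methods. Estimate each value by the median of $O(\log J)$ runs at accuracy $\epsilon/2$, and select the largest. With probability at least $2/3$, the selected policy has log value within $\epsilon$ of the best. By theorem~\ref{t:main}, this takes $O(JH\epsilon^{-2}\log J)$ calls for every Epstein--Zin parameterization. The next section shows that, with ambiguity, no polynomial bound holds even for $J=2$.

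\section{General Attitudes to Ambiguity}\label{s:ext}

The lower bound does not depend on power functions. Keep the time aggregator $W$ and, in the manner of \cite{KMM}, replace \eqref{eq:R} by
\[
 \rR v(x)=(\phi\circ u)^{-1}\left(\int\phi\Big(\int u(v(x'))\,\pi(x,\theta,\diff x')\Big)\mu(x,\diff\theta)\right).
\]

\begin{assumption}\label{a:kmm}
The functions $u$ on $[\cl,\cu]$ and $\phi$ on $u([\cl,\cu])$ are twice continuously differentiable with positive first derivatives, and $\phi$ is not affine.
\end{assumption}

This covers \eqref{eq:R} whenever $\eta\neq\gamma$. In the next theorem and its proof, constants may also depend on $u$ and $\phi$. The environments used reach an absorbing state within a bounded number of periods, so their values are uniquely determined by backward induction.

\begin{theorem}\label{t:low}
If assumption~\ref{a:kmm} holds, then there are positive constants $C$ and $\epsilon_1$ with the following property. For all $0<\epsilon\leq\epsilon_1$ and $H\geq\epsilon^{-2}$, there is a family of environments on a common finite state space, with two equally likely models, on which each of the following tasks needs at least $H^{\log\log(1/\epsilon)/C}$ calls to succeed with probability $2/3$:
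\begin{enumerate}
\item estimating $\log v(x_0)$ to within $\epsilon$;
\item choosing between the environment and a suitable known constant consumption stream, with a loss in log value of at most $\epsilon$.
\end{enumerate}
\end{theorem}

\section{Appendix}

For the upper bounds it is enough to bound the expected number of calls and to succeed with probability $5/6$. By Markov's inequality, stopping at six times that bound then gives success probability $2/3$. Every use of a randomized routine below employs fresh randomness.

\subsection{Proof of Theorem~\ref{t:rep}}

Part (a) holds because $q_\dagger\geq\kappa$.

For (b), iterating the policy equation from $w_1$ gives an increasing sequence bounded by $w_2$, whose limit is a solution. Let $f$ be any solution with values in $[w_1,w_2]$ and put $s=(w_2-f)/\Delta$. By \eqref{eq:pgf},
\begin{equation}\label{eq:s}
 s(x)=\sum_{k\geq0}q_k(x,a)\,(P_as(x))^k\qquad\text{for }a=\sigma(x).
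\end{equation}
At the start of round $n$, with current state $x$, let
\[
 Y_n:=s(x)\prod_{(x',a')\text{ on the stack}}P_{a'}s(x').
\]
After termination let $Y_n=0$ if the cost is $w_2$ and $Y_n=1$ if it is $w_1$. Step (ii) replaces the factor $s(x)$ by $0$ or by $(P_as(x))^k$, which preserves the conditional mean by \eqref{eq:s}. Step (iii) replaces a factor $P_{a'}s(x')$ by the value of $s$ at a draw from $P(x',a',\cdot)$, which also preserves it. So $(Y_n)$ is a bounded martingale, and by (a) the cost is $w_1$ with probability $s(x_0)$. The expected cost is therefore $f(x_0)$. As $x_0$ is arbitrary, the solution is unique.

For (c), part (b) gives $f=f_\sigma$. The Bellman equation gives \eqref{eq:s} with $\geq$ for every feasible $a$. Hence $(Y_n)$ is a supermartingale under any strategy, and the expected cost is at least $f(x_0)$. \qed

\subsection{The Upper Bound without Ambiguity}\label{ss:neutral}

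We first record a way to estimate a smooth function of a mean without bias.

\begin{lemma}\label{l:smooth}
Let $S\colon\RR^2\to\RR$ be smooth and supported in a ball of radius $B$, with all derivatives of order at most five bounded by $B$. Let $Z$ be a random vector with $\EE|Z|^2\leq B$. From independent copies of $Z$ one can build an unbiased estimator of $S(\EE Z)$ whose second moment and expected number of copies are bounded in terms of $B$ alone. The number of copies is drawn before they are observed.
\end{lemma}

\begin{proof}
By Fourier inversion, $S(z)=\int e^{i\omega\cdot z}A(\omega)p(\omega)\,\diff\omega$, where $p$ is the probability density proportional to $(1+|\omega|)^{-5}$ and $|A|$ is bounded in terms of $B$. Draw $\omega$ from $p$. Put $\ell=1+|\omega|^2$, which has finite mean, and draw $J$ from the Poisson law with mean $\ell$. Given $\omega$, the product
\[
 \Pi:=\prod_{j=1}^J(1+i\,\omega\cdot Z_j/\ell)
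\]
has mean $e^{i\omega\cdot\EE Z}$ and satisfies $\EE|\Pi|^2=\exp(\EE(\omega\cdot Z)^2/\ell)\leq e^B$. Return the real part of $A(\omega)\Pi$.
\end{proof}

Now let $\eta=\gamma$. We prove that $N(H,\epsilon)\leq CH/\epsilon^2$.

\medskip\noindent\emph{Step 1: reduction to a bounded horizon.}
Let $P(x,\cdot)=\int\pi(x,\theta,\cdot)\mu(x,\diff\theta)$, which can be sampled with two calls. Let $u(v)=(v^{1-\gamma}-1)/(1-\gamma)$, or $u=\log$ if $\gamma=1$. Then $f=u(v)$ satisfies
\[
 f(x)=\psi_x(Pf(x)),\qquad \psi_x(t):=u\big(W(c(x),u^{-1}(t))\big).
\]
The right side of this definition is smooth in $(1/H,c(x),t)$ and equals $t$ at $1/H=0$. Its derivative in $1/H$ has the strict sign of $u(c(x))-t$. Hence
\begin{equation}\label{eq:smooth}
 \begin{gathered}
 H(\psi_x(t)-t)\text{ is a smooth function of }(1/H,c(x),t)\text{ for }1/H\in[0,1/2],\\
 \text{and it has the strict sign of }u(c(x))-t.
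 \end{gathered}
\end{equation}
Up to an affine change of variable, $\psi_x$ is a power mean of a constant and $t$, or an exponential mean if $\gamma=1$. So it is concave for all $x$ or convex for all $x$. Replacing $u$ by $-u$ if necessary, we may assume that it is increasing and concave.

Fix a compact interval $[w_1,w_2]$ in the range of $u$ whose interior contains $u([\cl,\cu])$. Put
\[
 \lambda:=\min\{1,C_0/H\},\qquad G_x(t):=t+\frac{\psi_x(t)-t}{\lambda}.
\]
By \eqref{eq:smooth} and compactness, we can choose $C_0\geq2$ so that $G_x$ is an increasing concave self-map of $[w_1,w_2]$. Its derivatives of each order are bounded near that interval, and $G_x(w_1)\geq w_1+\kappa(w_2-w_1)$ for some $\kappa>0$. These bounds are uniform in $x$ and $H$.

Write $Gg$ for the function $x\mapsto G_x(g(x))$, and let $z:=Pf$. Since $f=(1-\lambda)z+\lambda Gz$,
\[
 z=KGz,\qquad\text{where }K:=\lambda\sum_{j\geq0}(1-\lambda)^jP^{j+1}.
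\]
A draw from the Markov kernel $K$ takes $O(H)$ calls on average.

Let $y:=(z-w_1)/(w_2-w_1)$, so that $\kappa\leq y\leq1$. Given $g\colon\XX\to[w_1,w_2]$, let $a(x)\geq0$ be the slope of $G_x$ between $g(x)$ and $z(x)$, or its derivative if they coincide. By concavity, $a(x)$ is at most the slope between $w_1$ and $z(x)$. Thus $a\cdot(z-w_1)\leq Gz-w_1-\kappa(w_2-w_1)$, and applying $K$ gives
\begin{equation}\label{eq:chord}
 K(ay)\leq y-\kappa\leq(1-\kappa)y.
\end{equation}

\medskip\noindent\emph{Step 2: a pilot estimate.}
By \eqref{eq:chord}, the iterates of $KG$ from $w_1$ converge uniformly to $z$ at rate $1-\kappa$. Take finitely many iterates and replace each integral by a large sample average. For any $\delta>0$ this gives a routine $\hat g(x)\in[w_1,w_2]$ whose mean $g(x)$ is within $\delta$ of $z(x)$ at every $x$. The number of draws from $K$ is bounded independently of $x$ and $H$.

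Put $d:=z-g$ and $r:=KGg-g$. Then $|d|\leq\delta$ and
\begin{equation}\label{eq:d}
 d=r+K(ad),\qquad a(x)=G_x'(g(x))+d(x)\,S_x(g(x),z(x)),
\end{equation}
where $S_x(t,t'):=\int_0^1(1-s)G_x''(t+s(t'-t))\,\diff s$. After multiplication by a fixed smooth cutoff, lemma~\ref{l:smooth} applies uniformly to $G_x$, $G_x'$ and $S_x$. In particular, the pilot yields unbiased estimators $\hat r(x)$ of $r(x)$ and $\hat G'(x)$ of $G_x'(g(x))$. By averaging, we make their variances at most $\delta^2$.

\medskip\noindent\emph{Step 3: an exact correction.}
Fix $p\in(0,1)$ and define a recursive routine $D(x)$ as follows.
\begin{enumerate}[label=(\roman*)]
\item Draw $X$ from $K(x,\cdot)$ and set $\hat a=\hat G'(X)$.
\item With probability $p$, add $D(X)\hat S/p$ to $\hat a$. Here $\hat S$ is the estimator of lemma~\ref{l:smooth} for $S_X$, applied to independent copies of $(\hat g(X),\hat g(X)+D(X))$.
\item Draw $J$ from the Poisson law with mean $|\hat a|$ and return
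$\hat r(x)+\operatorname{sign}(\hat a)\sum_{j=1}^JD_j(X)$, where the $D_j(X)$ are new runs of $D(X)$.
\end{enumerate}
Let $D^{(n)}$ be the version in which every run at recursion depth $n$ returns the exact value of $d$. We claim that, for suitable constants $0<\delta\leq\nu\leq1$ and $p$,
\begin{equation}\label{eq:ind}
 \EE D^{(n)}(x)=d(x),\qquad \EE D^{(n)}(x)^2\leq\nu^2y(x)\qquad\text{for all $n$ and $x$}.
\end{equation}
For $n=0$ this holds if $\delta^2\leq\kappa\nu^2$. Suppose that the recursive runs satisfy \eqref{eq:ind}. Given $X$, the variable $\hat a$ has mean $a(X)$ and variance at most $\delta^2+C\nu^2/p$. Step (ii) makes at most $Cp$ recursive runs on average. These constants $C$ do not depend on $p$, $\nu$ or $\delta$. Choose $p$ with $Cp\leq\kappa/4$, and then $\nu$ so small that the variance is at most $(\kappa/4)^2$. By \eqref{eq:chord},
\begin{equation}\label{eq:sub}
 \EE\big[|\hat a|\,y(X)\big]\leq y(x)-3\kappa/4.
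\end{equation}
The output has mean $d(x)$ by \eqref{eq:d}. Given $X$ and $\hat a$, the sum in (iii) has second moment $|\hat a|\,\EE D(X)^2+\hat a^2d(X)^2$. So the second moment of the output is at most $C\delta^2+\nu^2(y(x)-3\kappa/4)$. Choosing $\delta$ last, and small enough, proves \eqref{eq:ind}.

Give a run at state $x$ the weight $y(x)$. By \eqref{eq:sub} and the choice of $p$, the runs that it starts directly have expected total weight at most $y(x)-\kappa/2\leq(1-\kappa/2)y(x)$. The decision to start a run never depends on that run's own randomness. Hence $D^{(n)}$ makes at most $(1-\kappa/2)^j/\kappa$ runs at depth $j\leq n$ on average.

The routine $D$ agrees with $D^{(n)}$ unless depth $n$ is reached. It therefore terminates almost surely, and $D^{(n)}=D$ for all large $n$. By Fatou's lemma and uniform integrability, $D$ has mean $d$ and second moment at most one, and it makes $O(1)$ runs on average.

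Thus $\hat g(x_0)+D(x_0)$ is an unbiased estimator of $z(x_0)$ with variance $O(1)$ and expected cost $O(H)$. Average $O(\epsilon^{-2})$ copies, project onto $[w_1,w_2]$, and apply the uniformly Lipschitz map $\log\circ\,u^{-1}\circ\psi_{x_0}$. Chebyshev's inequality completes the proof. \qed

\subsection{The Upper Bound with Ambiguity}\label{ss:upper}

We split each period into three steps, each of which takes one power mean. A \emph{time node} $x$ leads to a \emph{terminal node} $x^\dagger$ with probability $1-\beta$, and otherwise to a \emph{belief node} $x^\circ$. The node $x^\circ$ leads to a \emph{risk node} $(x,\theta)$ with $\theta$ drawn from $\mu(x,\cdot)$. The node $(x,\theta)$ leads to a time node drawn from $\pi(x,\theta,\cdot)$. In this subsection $P$ denotes the resulting kernel on nodes.

Put
\[
 p_0:=-\max\{1,|1-\rho|,|1-\gamma|,|1-\eta|\},\qquad a:=\cu^{\,p_0},\qquad b:=\cl^{\,p_0}.
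\]
Let $q(s)\in[-1,1]$ equal $(1-\rho)/p_0$, $(1-\eta)/p_0$ and $(1-\gamma)/p_0$ at time, belief and risk nodes respectively. Let $\fF$ be the set of functions from nodes to $[a,b]$ that equal $c(x)^{p_0}$ at each $x^\dagger$. Define $Tf=f$ at terminal nodes and
\[
 Tf(s):=M_{q(s)}(f;P(s,\cdot))
\]
elsewhere. By \eqref{eq:v}, $T$ has a fixed point $f^*\in\fF$ that equals $v^{p_0}$ at time nodes. When $p_0=1-\eta$, this is the change of variable used in \cite{RS}.

For $g\in\fF$, let $Q_g(s,\diff s')$ be the probability kernel proportional to $g(s')^{q(s)}P(s,\diff s')$. Then $Tf/Tg$ is the power mean of $f/g$ of order $q$ under $Q_g$. Since $|q|\leq1$,
\begin{equation}\label{eq:means}
 \frac{1}{Q_g(g/f)}\leq\frac{Tf}{Tg}\leq Q_g(f/g).
\end{equation}
Let $L_gf:=Tg\cdot Q_g(f/g)$, with $L_gf=f$ at terminal nodes. This positive linear operator is the tangent of $T$ at $g$. It satisfies $Tf\leq L_gf$ and has kernel
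\begin{equation}\label{eq:kernel}
 L_g(s,\diff s')=\big(Tg(s)/g(s')\big)^{1-q(s)}P(s,\diff s').
\end{equation}

Let $\EE^g_s$ denote expectation for the chain $(s_t)$ with kernel $Q_g$ started at $s$, and let $\tau$ be the time at which it reaches a terminal node. At each time node it terminates with probability at least $1/h$, where $h:=bH/a$. So $\tau$ is dominated by three times a geometric variable with mean $h$, and
\begin{equation}\label{eq:mgf}
 \EE^g_se^{\xi\tau}\leq(1-3\xi h)^{-1}\leq1+6\xi h\qquad(0\leq 6\xi h\leq1).
\end{equation}

Call $f\in\fF$ an \emph{upper solution} if $f\geq f^*$ and $Tf\leq f$, and let $e(f):=\sup(1-f^*/f)$. In the next two lemmas, $f$ is an upper solution, $g\in\fF$, and
\begin{equation}\label{eq:close}
 \sup|\log(g/f)|\leq\delta\leq1/(100h).
\end{equation}
Then $\lambda_g:=Tg/g\leq e^{2\delta}$. By \eqref{eq:mgf}, the \emph{Newton iterate}
\[
 g^+(s):=g(s)\,\EE^g_s\prod_{t<\tau}\lambda_g(s_t)
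\]
is bounded. It satisfies $L_gg^+=g^+$. By dominated convergence, $L_g^nw\to g^+$ pointwise for every bounded $w$ that agrees with $f^*$ at terminal nodes.

\begin{lemma}\label{l:newton}
The function $f':=\min\{g^+,b\}$ is an upper solution, and
\[
 e(f')\leq e(f)^2+24(b/a)h\delta.
\]
\end{lemma}

\begin{proof}
Iterating $f^*=Tf^*\leq L_gf^*$ gives $f^*\leq g^+$. Also $Tg^+\leq L_gg^+=g^+$. As $T$ is monotone and fixes constants, $f'$ is an upper solution.

We next bound the exact iterate $f^+$. Let $R:=\sup f/f^*=1/(1-e(f))$ and define
\[
 \chi(r):=\frac{2Rr-r^2}{2R-1},\qquad
 w:=f^*\chi(f/f^*)=\frac{2Rf-f^2/f^*}{2R-1}.
\]
The function $\chi$ is increasing on $[1,R]$ and $\chi(1)=1$, so $w=f^*$ at terminal nodes. We have $L_ff=Tf$. The first inequality in \eqref{eq:means}, applied to the pair $(f^*,f)$, gives
\[
 L_f(f^2/f^*)=Tf\cdot Q_f(f/f^*)\geq(Tf)^2/f^*.
\]
Since $f^*\leq Tf\leq f$, it follows that $L_fw\leq f^*\chi(Tf/f^*)\leq w$. Iterating yields $f^+\leq w\leq\chi(R)f^*$. Therefore
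\[
 1-f^*/f^+\leq1-1/\chi(R)=(1-1/R)^2=e(f)^2.
\]

Finally, \eqref{eq:kernel} and \eqref{eq:close} give $L_g\leq e^{4\delta}L_f$ as kernels. Sum over paths to terminal nodes, and use $\lambda_f\leq1$ and \eqref{eq:mgf}, to obtain
\[
 g^+(s)\leq f(s)\,\EE^f_s\Big[e^{4\delta\tau}\prod_{t<\tau}\lambda_f(s_t)\Big]\leq f^+(s)+24bh\delta.
\]
The claim follows because $t\mapsto1-f^*/t$ has slope at most $1/a$ for $t\geq f^*$.
\end{proof}

A \emph{routine for $g\in\fF$} returns, at any node $s$, a random number in $[a,b]$ with mean $g(s)$, and is exact at terminal nodes.

\begin{lemma}\label{l:sim}
Given a routine for $g$ and $0<\delta'\leq\delta$, there is a routine for some $g'\in\fF$ with $\sup|\log(g'/f')|\leq\delta'$. At every node, it makes on average at most $(H/\delta')^C$ simulator calls and runs of the routine for $g$.
\end{lemma}

\begin{proof}
Let $\hat g(s)$ be the average of $m$ runs at $s$. Let $\hat T(s)$ be the empirical power mean, of order $q(s)$, of $\hat g$ at $m$ independent draws from $P(s,\cdot)$. All these quantities lie in $[a,b]$, so $\hat g$ and $\hat T$ estimate $g$ and $Tg$ with mean absolute error $O(m^{-1/2})$. Hence $\hat\lambda:=\min\{e^{2\delta},\hat T/\hat g\}$ has mean $\lambda_g\exp(O(m^{-1/2}))$, uniformly over nodes.

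Generate a path by rejection sampling. At $s$, propose $s'$ from $P(s,\cdot)$ and accept it with probability $\hat g(s')^{q(s)}/\max\{a^{q(s)},b^{q(s)}\}$, which is at least $a/b$. The resulting kernel is proportional to $\EE[\hat g(s')^{q(s)}]P(s,\diff s')$. It has density $\exp(O(m^{-1/2}))$ with respect to $Q_g$, and it also satisfies \eqref{eq:mgf}. Along this path form
\[
 Y:=\hat g(s_0)\prod_{t<\tau}\hat\lambda(s_t).
\]
Then $\EE Y^2\leq b^2\,\EE e^{4\delta\tau}\leq2b^2$. Given the path, the factors are independent. So, for $\xi=Cm^{-1/2}$ and $m$ large enough that $\xi\leq\delta$,
\[
 |\EE Y-g^+(s_0)|\leq b\,\EE^g_{s_0}\big[e^{2\delta\tau}(e^{\xi\tau}-1)\big]
 \leq b\,\xi\,\EE^g_{s_0}\big[\tau e^{3\delta\tau}\big]\leq24bh\xi.
\]
The last step uses $\tau\leq12h\,e^{\tau/(12h)}$ and \eqref{eq:mgf}.

The new routine averages $m$ copies of $Y$ and projects onto $[a,b]$. Its mean $g'$ is within $CHm^{-1/2}$ of $f'$, so $m=\lceil(CH/\delta')^2\rceil$ suffices. It uses $m$ paths, with $O(H)$ steps per path and $O(m^2)$ runs and calls per step on average.
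\end{proof}

We can now prove the upper bound in theorem~\ref{t:main}(b). Let $f_0=g_0\in\fF$ equal $b$ at all nonterminal nodes. This is an upper solution with a trivial routine. Put
\[
 E_0:=1-a/b,\qquad E_{j+1}:=E_j^{3/2},\qquad \delta_j:=E_{j+1}/(C_1H),
\]
where $C_1\geq1$ is so large that $\delta_j\leq1/(100h)$ and $24(b/a)h\delta_j\leq(1-\sqrt{E_0})E_{j+1}$. Note that $E_j^2\leq\sqrt{E_0}\,E_{j+1}$. By induction, the two lemmas give upper solutions $f_j$ with $e(f_j)\leq E_j$, together with routines for functions $g_j$ satisfying $|\log(g_j/f_j)|\leq\delta_j$.

Let $k$ be the first index with $E_k\leq\epsilon/8$. Then $k=O(\log\log(1/\epsilon))$ and $|\log(g_k/f^*)|\leq\epsilon/2$. Since $|p_0|\geq1$, averaging $O(\epsilon^{-2})$ runs at $x_0$ estimates $\log v(x_0)$ to within $\epsilon$ with probability $5/6$. For small $\epsilon$ we have
\[
 \prod_{j=1}^kE_{j+1}\geq E_{k+1}^3=E_{k-1}^{27/4}\geq(\epsilon/8)^{27/4}.
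\]
The expected number of calls is therefore at most
\[
 C\epsilon^{-2}\prod_{j=1}^k(H/\delta_j)^C\leq H^{Ck}\epsilon^{-C},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{t:low}}

Choose a nondegenerate interval $[y_0,y_1]\subset u([\cl,\cu])$ on which $\phi''$ does not vanish. Let $n$ and $k$ be positive integers, to be fixed below, and let
\[
 F(s):=\tfrac12+\tfrac12\max\{-1,\min\{1,s\}\}.
\]

\medskip\noindent\emph{Step 1: a base environment.}
Let $\Theta=\{-1,1\}$, with $\mu$ uniform at every state. The environment is made of \emph{blocks}, each with a level in $\{0,\ldots,k\}$ and a type, either A (ambiguous) or R (risky). A block of level zero is an absorbing state, with consumption $u^{-1}(y_1)$ for type A and $u^{-1}(y_0)$ for type R. At all other states consumption is $u^{-1}(y_0)$.

A block of level $j\geq1$ runs a walk $S_0=0,S_1,\ldots,S_n$ for $n$ periods. Its state records the level, the type, the date $t$, the position $S_t$ and a sign $\sigma_t$. The sign is drawn afresh by a fair coin at each transition.
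\begin{itemize}
\item In type A, the increment is $S_{t+1}-S_t=\theta\sigma_t$.
\item In type R, the increment is an independent fair sign, whatever the value of $\theta$.
\end{itemize}
In one further period, again regardless of $\theta$, the chain enters a block of level $j-1$. That block has type A with probability $F(S_n/\sqrt n)$. The process starts in a block of level $k$, whose type we call the \emph{top type}.

\medskip\noindent\emph{Step 2: the value identifies the top type.}
First ignore discounting, replacing $W(c,y)$ by $y$ at all nonabsorbing states. Let $A_j,R_j\in[y_0,y_1]$ be the resulting values, in units of $u$, at the start of the two blocks of level $j$. Since $\mu$ is uniform, values do not depend on the sign $\sigma_t$. Backward induction gives $A_0=y_1$, $R_0=y_0$ and
\[
 R_j=\EE Z,\qquad \phi(A_j)=\EE\phi(Z),\qquad
 Z:=R_{j-1}+(A_{j-1}-R_{j-1})F(S_n/\sqrt n),
\]
where $S_n$ is a sum of $n$ fair signs. Using $\min\{1,x\}\geq x-x^2/4$ and $\EE S_n^4\leq3n^2$,
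\[
 \Var F(S_n/\sqrt n)=\tfrac14\EE\min\{1,S_n^2/n\}\geq\tfrac1{16}.
\]
Taylor's theorem gives $|\EE\phi(Z)-\phi(\EE Z)|\geq\frac12\min_{[y_0,y_1]}|\phi''|\cdot\Var Z$. Hence
\[
 |A_j-R_j|\geq|A_{j-1}-R_{j-1}|^2/C,
 \qquad\text{and so}\qquad
 |A_k-R_k|\geq\exp(-C_22^k)
\]
for a constant $C_2$.

Now restore discounting. We have $|W(c,y)-y|\leq C/H$. Within a block of type R each certainty equivalent is an average in units of $u$. Along the walk in a block of type A it is an average in units of $\phi\circ u$. So errors add within a block, and are multiplied by at most a constant when units change. If $\xi_j$ is the largest error at the start of a block of level $j$, then $\xi_0=0$ and $\xi_j\leq C(\xi_{j-1}+(n+1)/H)$. Hence $\xi_k\leq C^k(n+1)/H$.

Choose
\[
 n:=\lfloor H^{1/4}\rfloor,\qquad k:=\Big\lfloor\log_2\frac{\log(1/\epsilon)}{2C_2}\Big\rfloor.
\]
Then $|A_k-R_k|\geq\sqrt\epsilon$. As $H\geq\epsilon^{-2}$, we also have $\xi_k\leq(\log H)^CH^{-3/4}\leq H^{-1/2}\leq\epsilon$ when $\epsilon_1$ is small. The two possible values of $\log v(x_0)$ then differ by more than $2\epsilon$. Task (a) therefore identifies the top type. So does task (b), if the constant consumption level is the geometric mean of the two values.

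\medskip\noindent\emph{Step 3: hiding the states.}
Replace each base state by $J$ copies. A transition draws the next base state as before and then a uniform copy of it, which leaves values unchanged. Choose the top type and the initial sign by fair coins. Name the copies by a uniformly random bijection onto a fixed finite set $\XX$, subject to $x_0$ naming a copy of the initial base state. The possible outcomes form our family of environments.

Consider an algorithm with at most $q$ calls. Given the assignment of the names it has met, the remaining names are uniformly assigned. Hence, up to an error $O(q^2/J)$ in total variation, two things hold. Each transition returns a new, uniformly distributed name. Each input that has not been met before names an independent uniform base state. Calls descending from such an input can be simulated without knowing the top type, so we may ignore them.

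Taking $J$ large, we are left with the following \emph{tree problem of depth $k$}. The root is $x_0$. Each node has children indexed by $(\theta,i)\in\Theta\times\mathbb N$, where child $(\theta,i)$ is the outcome of the $i$-th call at that node with model $\theta$. Each node carries a hidden base state. Consumption is constant until absorption, which occurs after exactly $k(n+1)$ periods. The only informative observation is thus the type of a level zero block. We call such an observation a \emph{reading}. Each call yields at most one reading.

\medskip\noindent\emph{Step 4: removing one level.}

\begin{lemma}\label{l:peel}
If an algorithm for the tree problem of depth $k\geq1$ makes $q$ readings on average, then some algorithm for depth $k-1$ guesses the top type with the same probability and makes at most $3n^{-1/4}q$ readings on average.
\end{lemma}

\begin{proof}
The levels above level one, together with the types of the level one blocks, form a tree problem of depth $k-1$. The new algorithm may read these types. It runs the old algorithm and generates the interior of each level one block itself, as needed. Repeated requests are answered from memory.

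For each level one block it keeps two versions, one of each type. When a new reading in the block is requested, both versions are extended along the path to the requested node. This path follows edges that have already been generated and then leaves them for good. On the first new edge of the walk, if there is one, each version generates its increment by its own rule. In version A this reuses the sign at the parent node, if that sign has been drawn.

Every later edge leaves a node whose sign has not been drawn. There we draw one fair sign and use it as the increment in both versions. In version A we set the node's sign equal to $\theta$ times this increment, which is again a fresh fair sign. Finally we draw one uniform variable $U$. Each version reports type A if $U\leq F(S_n/\sqrt n)$ for its own position $S_n$. Viewed alone, each version is generated from fresh variables with exactly the law of a block of its type.

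Let $m:=\lceil n^{1/4}\rceil$. The new algorithm passes on the common report until the two versions disagree or the block receives its $m$-th request. At that point it reads the true type of the block, and from then on it answers from that version. In every case the answer is the report of the true version. The old algorithm therefore faces the correct joint distribution of answers and top type.

Each request creates at most one edge on which the two increments differ, and they differ by at most two. During the first $m$ requests, the two positions on any path thus differ by at most $2m$. Since $F$ has Lipschitz constant $1/2$, each of these requests produces a disagreement with conditional probability at most $m/\sqrt n$. The expected number of blocks that receive $m$ requests is at most $q/m$. So the new algorithm makes at most $q(m/\sqrt n+1/m)\leq3n^{-1/4}q$ readings on average.
\end{proof}

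Apply the lemma $k$ times. At depth zero, the only possible reading is the top type itself, and it is made with probability at most $(3n^{-1/4})^kq$. Without it, the guess is correct with probability $1/2$. The success probability is therefore at most
\[
 \tfrac12+\tfrac12(3n^{-1/4})^kq+O(q^2/J).
\]
For $q\leq\frac14(n^{1/4}/3)^k$ and $J$ large, this is less than $2/3$. When $\epsilon_1$ is small,
\[
 \tfrac14(n^{1/4}/3)^k\geq H^{k/20}\geq H^{\log\log(1/\epsilon)/C},
\]
which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{t:main}}

The upper bounds were proved in sections~\ref{ss:neutral} and~\ref{ss:upper}. We next show that, for all parameters and all small $\epsilon$,
\begin{equation}\label{eq:basic}
 N(H,\epsilon)\geq H/(C\epsilon^2).
\end{equation}
Take a single model, so that $\eta$ is irrelevant, and two states. The initial state has consumption $\cl$. With probability $p/H$ it moves to an absorbing state with consumption $\cu$, and otherwise it stays put. Let $u$ be the increasing function in section~\ref{ss:neutral} and let $\psi:=\psi_{x_0}$. For $u(\cl)<z<u(\cu)$, the choice
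\[
 p=p(z):=\frac{H(z-\psi(z))}{u(\cu)-\psi(z)}
\]
makes $u(v(x_0))=\psi(z)$, since $z=(1-p/H)\psi(z)+(p/H)u(\cu)$.

By \eqref{eq:smooth}, there is a fixed interval of values of $z$, slightly above $u(\cl)$, on which $1/C\leq p\leq1$ and $|p'|\leq C$. Also $\psi'\geq1/C$ there, because $\beta\geq1/2$. We can thus find two environments whose log values differ by more than $2\epsilon$ and whose values of $p$ differ by at most $C\epsilon$. Each call contributes at most $C\epsilon^2/H$ to the relative entropy between the two laws of the observations. Pinsker's inequality now gives \eqref{eq:basic}, which completes part (a).

For the lower bound in (b), write $\ell:=\log(1/\epsilon)$, $m:=\frac12\log H$ and $N:=N(H,\epsilon)$. We must show that $m\log\ell+\ell\leq C\log N$. By \eqref{eq:basic}, $\ell\leq\log N$ for small $\epsilon$. If $m\geq\ell$, theorem~\ref{t:low} gives $m\log\ell\leq C\log N$.

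If $m<\ell$, then $m\log\ell\leq m\log m+\ell$, so it remains to bound $m\log m$. When $H^{-1/2}\leq\epsilon_1$, theorem~\ref{t:low} and the inequality $N\geq N(H,H^{-1/2})$ give $m\log m\leq C\log N$. Otherwise $m$ is bounded by a constant, and the same bound follows from \eqref{eq:basic}. \qed

\end{document}
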